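# The Trade-off between Sensitivity and Bandwidth in Strings with Heterogeneous Nearest-Neighbour Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much bandwidth a string of $N$ agents can have when its sensitivity is limited to a fixed level $\gamma$. The controllers are linear and time-invariant, use only relative measurements of nearest neighbours, do not communicate, and roll off above a common frequency. They may be heterogeneous, asymmetric, of any order, and tuned to $N$. If the position and spacing sensitivity matrices both have $\mathscr H_\infty$-norm at most $\gamma\ge2$, the best bandwidth is $N^{-1-\Theta(1/\gamma)}$. For symmetric couplings only the position sensitivity needs to be bounded, and the excess in the exponent is asymptotic to $1/(\pi\gamma)$ as $\gamma\to\infty$. For strings grown one agent at a time, with a row-sum bound $\gamma>1$ at every stage, the best bandwidth has exact order $N^{-\pi/(2\arccos(1/\gamma))}$. The matching designs use identical controllers. They exist for all strictly proper plants with integrators that are otherwise stable and minimum phase.

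## I. Introduction

Two numbers summarise much of a single-loop design: the peak of the sensitivity function $1/(1+PC)$, and the bandwidth over which that function is small. Bode's gain–phase relation links them, since a modest peak limits how steeply the loop gain can fall [2]. For a stable minimum phase plant this costs only a constant factor between the bandwidth and the roll-off frequency. In a network that relies on relative measurements, the factor grows with the number of agents.

Pates and Yamamoto [1] looked for sensitivity trade-offs that are caused by network growth. For a string with one compensator repeated on every link, they showed that a low frequency peak emerges in the sensitivity of the end agent. They read this as evidence that the accordion motion of long platoons is fundamental. However, their bound depends on the chosen compensator, so it does not separate the limitations of the string from those of the design. Many other negative results also assume identical controllers [3]–[6].

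That assumption matters. Mistuning and asymmetry improve the scaling of stability margins and of disturbance gains [7], [8]. Pates [9] showed that heterogeneous controllers can bound the leader-to-tail gain, and can make the entries of the spacing sensitivity independent of $N$.

The closest limitation for heterogeneous strings that we know of is that of Middleton and Braslavsky [10]. They combine an integral constraint with the fact that every agent attenuates the leader's signal at high frequencies. In our setting this idea limits the bandwidth to $N^{-1+o(1)}$. That is the time scale of a wave crossing the string, and the exponent does not involve the sensitivity peak.

We show that this time scale cannot be reached with bounded sensitivity, and we quantify the shortfall. Throughout, the control is linear, time-invariant, relative, nearest-neighbour and communication-free, with a common roll-off frequency.

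*1) $\mathscr H_\infty$-norm limitations:* Suppose that the position and spacing sensitivities have norm at most $\gamma\ge2$. We prove that the bandwidth is then at most $N^{-1/\alpha+o(1)}$, where $1-\alpha=c/\gamma$ and $c>0$ is an absolute constant (Theorem 1).

For the configuration of [1], with a different compensator allowed on each link, a bound on the position sensitivity alone gives (Theorem 2)
$$1-\alpha=\frac1{\pi\gamma+O(\ln\gamma)}.$$
For plants with integrators that are otherwise stable and minimum phase, identical compensators achieve $1-\alpha=\frac1\pi\arcsin\frac1\gamma$ (Theorem 4). So no design improves on the order $1/\gamma$, and no symmetric design improves on its leading constant.

*2) An integral relation for growing strings:* Suppose, as in [1], that the design must work at every stage as agents are added. Let $\gamma$ bound the amplitude of the last agent when every agent receives a unit sinusoidal disturbance. A weighted Bode-type integral then gives the exact order of the optimal bandwidth,
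$$N^{-\pi/(2\arccos(1/\gamma))},$$
for every $\gamma>1$ (Theorems 3 and 4). Here heterogeneity and rear-facing sensors are together worth at most a constant factor.

The three limitations have a common cause. A bounded inverse of a tridiagonal matrix must decay away from its diagonal, at some frequency dependent rate. Relative measurements fix the row sums of this inverse. Together, these facts force the geometric mean of the rate over frequency to be at least of order $1/\gamma$ times its arithmetic mean. The attenuation that is present at high frequencies can therefore fade no faster than $\omega^\alpha$ as $\omega$ decreases.

## Notation

$\mathscr R$ is the set of real rational functions. The spectral norm is $\|\cdot\|$, the $\mathscr H_\infty$-norm is $\|\cdot\|_\infty$, the vector of ones is $\mathbf 1$, and $z^*$ is the conjugate of $z$. We write $X\lesssim Y$ if $X\le KY$ for an absolute constant $K$.

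Intervals of agents are sets of consecutive integers, and $\langle i,k\rangle$ is the closed interval with end points $i$ and $k$ in either order. For a sequence $h$ and a set $J$ we write $h_J=\sum_{i\in J}h_i$. We often use that $\sum_{i\ge k}h_ie^{-h_{[k,i]}}\le1$ when $h\ge0$.

## II. Problem Description

A leader, numbered $0$, is followed by $N$ agents with outputs
$$y_0=d_0,\qquad y_i=d_i+a_i(s)(y_{i-1}-y_i)+b_i(s)(y_{i+1}-y_i),\tag{1}$$
where $b_N=0$. The $d_i$ are disturbances. The loop gains $a_i,b_i\in\mathscr R$ are the products of the $i$th plant with its front and rear compensators.

Let $L$ be the tridiagonal matrix with $L_{ii}=a_i+b_i$, $L_{i,i-1}=-a_i$ and $L_{i,i+1}=-b_i$. Then $y=Sd+gd_0$, where
$$S=(I+L)^{-1},\qquad g_i=a_1S_{i1},\qquad g+S\mathbf 1=\mathbf 1.\tag{2}$$
We call $S$ the *position sensitivity*. Let $B$ have $1$ on the diagonal and $-1$ on the subdiagonal. The *spacing sensitivity* is $\tilde S=BSB^{-1}$.

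The string is *symmetric* if $b_i=a_{i+1}$ for all $i<N$, in which case $S=S^T$. The model of [1] is the symmetric string with $a_i=PC$ for all $i$, numbered in the opposite direction.

The string is *admissible* if $S$ is stable and
$$|a_i(j\omega)|,\ |b_i(j\omega)|\le\tfrac18\qquad\text{for all }\omega\ge1\text{ and all }i.\tag{3}$$
Any other common roll-off frequency reduces to this one by rescaling time. The *bandwidth* $\omega_B$ is the largest number such that $\|S(j\omega)\|\le\frac12$ on $[0,\omega_B]$, or zero if there is no such number.

We record four facts about admissible strings.

*High frequencies.* For $\omega\ge1$ the absolute row and column sums of $L$ are at most $\frac12$. The Neumann series, and then the diagonal of $(I+L)S=I$, give
$$|S_{ik}(j\omega)|\le2^{1-|i-k|},\qquad|S_{ii}(j\omega)|\ge\tfrac35.\tag{4}$$
In particular $\omega_B\le1$. Also, no principal minor of $I+L$ vanishes identically.

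*Rank one triangles.* If some $a_k\equiv0$, then the trailing block of $S$ on $[k,N]$ fixes $\mathbf 1$, and so $\omega_B=0$. We exclude this case. Let $\theta_k$ and $\phi_k$ be the principal minors of $I+L$ on $[1,k]$ and $[k,N]$, with empty minors equal to one. Cramer's rule gives $S_{ik}=a_{k+1}\cdots a_i\,\theta_{k-1}\phi_{i+1}/\theta_N$ for $k\le i$. The same formula with $b_k\cdots b_{i-1}$ in place of $a_{k+1}\cdots a_i$ gives $S_{ki}$ [12]. Hence
$$S_{ik}=g_iv_k,\qquad S_{ki}=u_k'v_i'\qquad(k\le i),\tag{5}$$
with nonzero rational factors. The second formula requires that none of $b_1,\dots,b_{N-1}$ is identically zero.

*Poisson means.* For $t>0$ let $d\mu_t=\frac2\pi\frac{t\,d\omega}{t^2+\omega^2}$, which is a probability measure on $(0,\infty)$. For a function $h(\omega)\ge0$ put
$$\bar h(t)=\int h\,d\mu_t,\qquad\hat h(t)=\exp\int\ln h\,d\mu_t.$$
The geometric mean $\hat h$ is multiplicative, superadditive, and at most $\bar h$. The geometric means of $\omega$ and of $\omega^2+\tau^2$ are $t$ and $(t+\tau)^2$. For a sequence of functions, $\hat h_J$ means $\sum_{i\in J}\hat h_i$.

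For stable $F\in\mathscr R$, the Poisson–Jensen inequality [13] states that
$$|F(j\omega)|\le h(\omega)\ \text{ a.e.}\quad\Longrightarrow\quad|F(t)|\le\hat h(t).\tag{6}$$
It also holds for the spectral norm of a matrix and for the $1$-norm of a vector.

*Low frequencies.* Suppose that $\|S\|_\infty\le\gamma$, where $\gamma\ge1$, and that $\omega_B>0$. Since $\mu_t(\omega_B,\infty)\le2t/(\pi\omega_B)$, (6) gives
$$\|S(t)\|\le\tfrac12e^{1/\pi}<0.7\qquad\text{for }0<t\le\sigma:=\frac{\omega_B}{2\ln2\gamma}.\tag{7}$$
Moreover,
$$\|S(t)\|\le\tfrac34\quad\Longrightarrow\quad|g_i(t)|\ge\tfrac18\ \text{ for some }i\ge N/4.\tag{8}$$
Otherwise (2) would give $\|S(t)\mathbf 1\|^2\ge\frac34\cdot\frac{49}{64}N>\frac9{16}N$.

## III. Results

### A. $\mathscr H_\infty$-norm Limitations for Arbitrary Strings

The first result uses nothing about the plants or the compensators beyond admissibility.

**Theorem 1.** *There are absolute constants $c,K>0$ such that, for every $\gamma\ge2$, every admissible string with $\|S\|_\infty\le\gamma$ and $\|\tilde S\|_\infty\le\gamma$ satisfies*
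$$N\omega_B^{\,1-c/\gamma}\le K\gamma^2\ln(\gamma N).$$

Two examples indicate the scope of the theorem.

*Example 1.* The platoon studied in [1], [3] has
$$PC=\frac{2s+1}{s^2(0.1s+1)(0.05s+1)},\qquad L=PC\,B^TB.$$
The eigenvalues of $B^TB$ lie in $[N^{-2},4]$, so the bandwidth is at least a constant times $1/N$. Consider any admissible redesign that keeps a bandwidth of this order. By Theorem 1, $N^{c/\gamma}=O(\gamma^2\ln(\gamma N))$. Thus $\max(\|S\|_\infty,\|\tilde S\|_\infty)$ must grow at least like $\ln N/\ln\ln N$.

*Example 2.* The absence of communication is essential. Let $y_i=d_i+u_i/s$ and $u_0=0$, and let each agent receive its predecessor's input:
$$u_i=\frac{1-1/N}{1+s}\,u_{i-1}+\frac1N(y_{i-1}-y_i).$$
Then
$$S=\tilde S=\frac s{s+1/N}\Big(I+\frac1N\sum_{k=1}^{N-1}\frac{(I-B)^k}{(1+s)^k}\Big).$$
This has norm at most $2$ and bandwidth at least $1/(4N)$.

*Proof of Theorem 1.* We construct two decay rates, one for each direction along the string. We then show that at each dyadic scale, and at each agent away from the ends, one rate gains a factor $1+c/\gamma$ and pulls the other along.

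Assume $\omega_B>0$. If some $b_i\equiv0$ with $i<N$, replace it by a small constant. By the small gain theorem, this changes $S$ arbitrarily little in $\mathscr H_\infty$. After doubling $\gamma$, with $\sigma$ unchanged, we may therefore use both parts of (5), and also (8) for all $t\le\sigma$.

*Step 1: Decay rates.* Consider a triangular array $M_{ik}=x_iz_k$, $k\le i$, in which every block $\{k\le l\le i\}$ has norm at most $\lambda$. As in Muckenhoupt's treatment of Hardy's inequality [14], set $X_l=\sum_{i\ge l}|x_i|^2$ and $Z_l=\sum_{k\le l}|z_k|^2$. Then $X_lZ_l\le\lambda^2$.

Let $p_l=|x_l|^2/X_l$ and $q_l=|z_l|^2/Z_l$, with $0/0=0$. If $M_{ik}\ne0$, then $|M_{ik}|^2=p_iq_kX_iZ_k$ and
$$X_iZ_k\le\lambda^2\min(X_i/X_k,\ Z_k/Z_i)\le\lambda^2e^{-\frac12(p+q)_{(k,i)}}.$$
With $\eta=(p+q)/4\in[0,\frac12]$, it follows that
$$|M_{ik}|\lesssim\lambda\sqrt{\eta_i\eta_k}\,e^{-\eta_{[k,i]}}.\tag{9}$$

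For $0\le i,k\le N$ define
$$W_{ik}=g_i+\sum_{1\le l\le k}S_{il}=1-\sum_{l>k}S_{il},$$
where $g_0=1$, and entries of $S$ or $\tilde S$ with an index outside $[1,N]$ are zero. For $1\le i,k\le N$,
$$S_{ik}=W_{ik}-W_{i,k-1},\qquad\tilde S_{ik}=W_{i-1,k-1}-W_{i,k-1}.$$
Put $f_k=1+v_{[1,k]}$, $f_i'=v'_{(i,N]}$ and $u_0'=0$. By (5), $W_{ik}=g_if_k$ for $k\le i$, and $1-W_{ki}=u_k'f_i'$ for $k\le i+1$. Consequently, for $k\le i$,
$$\tilde S_{ik}=(g_{i-1}-g_i)f_{k-1},\qquad\tilde S_{ki}=(u_k'-u_{k-1}')f_{i-1}'.$$

Fix $s=j\omega$, avoiding the finitely many poles of these factors. Apply (9) to two arrays:

- the lower triangle of $S$, with $g/N$ added as column $0$;
- the lower triangle of $\tilde S$, with $(W_{N,k-1}/N)_k$ added as row $N+1$.

Since $|W_{ik}|\le2\gamma\sqrt N$, we may take $\lambda=3\gamma$ in both cases. Call the resulting rates $\eta$ and $\tilde\eta$, and let $h=\eta+\tilde\eta\in[0,1]$. For $k\le i$,
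$$|S_{ik}|\lesssim\gamma\sqrt{h_ih_k}\,e^{-\eta_{[k,i]}},\qquad|\tilde S_{ik}|\lesssim\gamma\sqrt{h_ih_k}\,e^{-\tilde\eta_{[k,i]}}.\tag{10}$$
The upper triangles, with nothing added, give the same bounds for $S_{ki}$ and $\tilde S_{ki}$ in terms of a second rate $h'=\eta'+\tilde\eta'$.

The added column and the definition of $W$ give $|W_{ik}|\lesssim\gamma Ne^{-\eta_{(k,i]}}$. The added row and the identity $W_{ik}=W_{Nk}+\sum_{n>i}\tilde S_{n,k+1}$ give the same bound with $\tilde\eta$. Hence
$$|W_{ik}|^2\lesssim\gamma^2N^2e^{-h_{(k,i]}}\qquad(0\le k\le i\le N).\tag{11}$$

*Step 2: Bounds on the real axis.* Now evaluate at $s=t>0$. By (6), the bounds (10) and (11) persist, with geometric means in the prefactors and arithmetic means in the exponents. In particular,
$$D_i:=|S_{ii}|+|\tilde S_{ii}|\lesssim\gamma\min(\hat h_i,\hat h_i').\tag{12}$$

Let $1\le k\le i\le N$. Telescoping each factor of $(g_i^2-g_N^2)(f_k^2-f_0^2)$ and of $u_k'^2f_i'^2$ gives
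$$W_{ik}^2-W_{Nk}^2-W_{i0}^2+W_{N0}^2=\sum_{n>i}\sum_{l\le k}(S_{n-1,l}+S_{nl})(\tilde S_{nl}+\tilde S_{n,l+1}),$$
$$(1-W_{ki})^2=\sum_{n>i}\sum_{l\le k}(S_{l-1,n}+S_{ln})(\tilde S_{ln}+\tilde S_{l,n+1}).$$
By (10), each summand in the first line has modulus
$$\lesssim\gamma^2(\hat h_{n-1}+\hat h_n)(\hat h_l+\hat h_{l+1})e^{-\bar h_{[l,n]}},$$
and the second line is similar. Define $m_i=\sum_n\hat h_ne^{-\bar h_{\langle i,n\rangle}}\le2$, and define $m_i'$ in the same way from $h'$. Summing, and using (11), we obtain
$$|W_{ik}|^2\le K_0\gamma^2m_im_ke^{-\bar h_{(k,i]}}+K_0\gamma^2N^2\big(e^{-\bar h_{(k,N]}}+e^{-\bar h_{(0,i]}}\big),\tag{13}$$
$$|1-W_{ki}|^2\le K_0\gamma^2m_i'm_k'e^{-\bar h'_{(k,i]}},\tag{14}$$
with $K_0$ absolute.

We also need lower bounds. If $D_{(k,i]}\le\frac18$, then
$$|W_{kk}|\ge\tfrac12\ \Rightarrow\ |W_{ik}|\ge\tfrac14,\qquad|1-W_{kk}|\ge\tfrac12\ \Rightarrow\ |1-W_{ki}|\ge\tfrac14.\tag{15}$$
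Indeed, the sequence $W_{kk},W_{k+1,k},W_{k+1,k+1},\dots,W_{ii}$ has total variation $D_{(k,i]}$, and the rank one structure gives
$$W_{ik}=W_{kk}\prod_{k<l\le i}\Big(1-\frac{\tilde S_{ll}}{W_{l-1,l-1}}\Big),$$
$$1-W_{ki}=(1-W_{kk})\prod_{k<l\le i}\Big(1-\frac{S_{ll}}{1-W_{l,l-1}}\Big).$$
In the relevant product, all denominators have modulus at least $\frac38$. The product therefore has modulus at least $\frac23$.

*Step 3: One scale.* Suppose that weights $r_i,r_i'\in(0,1]$ satisfy, at the point $t$,
$$\bar h_J\ge r_J-1,\qquad\bar h_J'\ge r_J'-1\qquad\text{for every interval }J.\tag{16}$$
Call $i$ *active* if $r_{(0,i]}\ge E$ and $r_{(i,N]}\ge E$, where $E=K_1\ln(\gamma N)$. Choose the absolute constant $K_1\ge2$ so that the last term of (13) is at most $\frac1{32}$ for active $k$ and $i$.

Let $R$ be the set of active agents with $|W_{ii}|\ge\frac12$. Let $R'$ be the set of the remaining active agents, on which $|1-W_{ii}|\ge\frac12$. With $\ell=\ln2\gamma\ge1$, we claim that for every interval $J$,
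$$r_{J\cap R}\lesssim\gamma(\hat h_J+1),\qquad r_{J\cap R}\lesssim\gamma\ell(\hat h_J'+1).\tag{17}$$

For the first bound, (13) with $k=i$ gives $1\lesssim\gamma m_i$ on $R$. It therefore suffices to show that $\sum_{i\in J}r_im_i\lesssim\hat h_J+1$. By (16), $\sum_ir_ie^{-\bar h_{\langle i,n\rangle}}\le2e$ for each $n$. So the terms of $m_i$ with $n\in J$ contribute at most $2e\hat h_J$. With $i_1=\min J$, the terms with $n<i_1$ contribute
$$\Big(\sum_{n<i_1}\hat h_ne^{-\bar h_{[n,i_1)}}\Big)\Big(\sum_{i\in J}r_ie^{-\bar h_{[i_1,i]}}\Big)\le e.$$
The terms to the right of $J$ are bounded in the same way.

For the second bound, suppose that $k\le i$ lie in $R$ and $D_{(k,i]}\le\frac18$. Then (13), (15) and (16) give $r_{[k,i]}\lesssim\ell$. Cover $J\cap R$ greedily from the left by such intervals. Consecutive starting points $k<k'$ satisfy $D_{(k,k']}>\frac18$, so at most $8D_J+1$ intervals are used. Now apply (12).

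The same arguments, with (14) in place of (13), prove (17) with primed and unprimed quantities exchanged.

*Step 4: Passing to the next scale.* We have
$$\frac{d\mu_{t/2}}{d\mu_t}=\frac12+\frac{3t^2/8}{\omega^2+t^2/4},$$
and the last term has geometric mean $\frac16$ at $t$. Therefore
$$\bar h_i(t/2)\ge\tfrac12\bar h_i(t)+\tfrac16\hat h_i(t),\tag{18}$$
and likewise for $h'$. Define new weights by
$$2r_i^{\rm new}=r_i+\delta r_i1_R(i)+\frac\delta\ell r_i'1_{R'}(i),\qquad2r_i'^{\,\rm new}=r_i'+\delta r_i'1_{R'}(i)+\frac\delta\ell r_i1_R(i).$$
Here $\delta\le1$ is a sufficiently small absolute multiple of $1/\gamma$. By (16)–(18),
$$r_J^{\rm new}\le\tfrac12(\bar h_J(t)+1)+\tfrac16(\hat h_J(t)+1)\le\bar h_J(t/2)+1,$$
and similarly for $r'$. So (16) holds at $t/2$.

The update keeps the weights in $(0,1]$ and preserves the inequalities $1/\ell\le r_i/r_i'\le\ell$. At an active agent it multiplies $r_ir_i'$ by at least $(1+\delta)/4$.

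*Step 5: Iteration.* By (4) and (10), $h_i,h_i'\gtrsim1/\gamma$ for $\omega\ge1$. Hence (16) holds at $t=1$ with all weights equal to some $r_*\gtrsim1/\gamma$. Iterate Step 4, so that stage $n$ has $t=2^{-n}$. An agent that was active at all earlier stages satisfies, at stage $n$,
$$r_i\ge\sqrt{r_ir_i'/\ell}\ge\kappa_n:=r_*\ell^{-1/2}2^{-n\alpha},\qquad\alpha=1-\tfrac12\log_2(1+\delta).$$
Note that $\frac12\le\alpha\le1-\delta/2$.

Every agent with $\min(i,N-i)\ge8E/\kappa_n$ is active at stages $0,\dots,n$. This is clear for $n=0$. For $n\ge1$, the induction hypothesis shows that each of $(0,i]$ and $(i,N]$ contains at least
$$8E(1-2^{-1/2})/\kappa_n-1\ge E/\kappa_n$$
agents of weight at least $\kappa_n$.

Finally, choose $n$ with $\sigma/2<2^{-n}\le\sigma$. By (8), (11) and (16), $r_{(0,N/4]}\lesssim\ln(\gamma N)$. Every agent in $[8E/\kappa_n,N/4]$ has weight at least $\kappa_n$, so $\kappa_nN\lesssim\ln(\gamma N)$. Thus $N\omega_B^\alpha\lesssim\gamma\ell^{3/2}\ln(\gamma N)$. The theorem follows because $\omega_B\le1$. ∎

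### B. The Leading Constant for Symmetric Strings

For symmetric strings the spacing sensitivity is not needed, and the constant $c$ can be identified in the limit of large $\gamma$.

**Theorem 2.** *There is an absolute constant $K$ such that, for every $\gamma\ge2$, every admissible symmetric string with $\|S\|_\infty\le\gamma$ satisfies*
$$N\omega_B^{\,\alpha}\le K\gamma^2\ln(\gamma N),\qquad\alpha=1-\frac1{\pi\gamma+K\ln\gamma}.$$

*Proof.* We replace (9), (17) and (18) by versions that lose nothing to leading order. Enlarging $K$ if necessary, we may assume that $\gamma$ exceeds a large absolute constant, and in particular that $\gamma\ge32$.

*Step 1: A sharp decay rate.* Fix $\omega\in(0,1)$ such that all $g_i$ and $v_k$ are finite and nonzero at $j\omega$. Put $v_0=1/(2\gamma\sqrt N)$ and $M=[\,v_0g\ \ S\,]$, with columns numbered from $0$. Then $\|M\|\le\gamma+1$, and $M_{ik}=g_iv_k$ for $0\le k\le i$.

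Let $\Lambda_{ik}$ equal $|M_{ik}|$ for $k<i$, $\frac12|M_{ii}|$ for $k=i$, and $0$ for $k>i$. Let $\lambda=\|\Lambda\|$. By the Perron–Frobenius theorem there are unique positive unit vectors with $\Lambda\xi=\lambda\zeta$ and $\Lambda^T\zeta=\lambda\xi$. They depend continuously on $\omega$. Define
$$F_i=\sum_{0\le k\le i}|v_k|\xi_k,\qquad G_k=\sum_{i>k}|g_i|\zeta_i.$$
Let $F_i^\circ=\frac12(F_{i-1}+F_i)$ and $G_i^\circ=\frac12(G_{i-1}+G_i)$ for $i\ge1$, and let $F_0^\circ=F_0$ and $G_0^\circ=G_0$. The singular vector equations read
$$\lambda\zeta_i=|g_i|F_i^\circ,\qquad\lambda\xi_k=|v_k|G_k^\circ.$$

We first show that $\lambda\le\|M\|$. The vectors with entries $\zeta_i'=g_i^*F_i^\circ/\lambda$ and $\xi_k'=v_k^*G_k^\circ/\lambda$ have unit length. Split $M$ into its two triangles, sharing the diagonal equally, and use $S=S^T$. With $z_i=g_i^*v_i$, this gives
$$\operatorname{Re}\,\zeta'^TM\xi'=\lambda+\frac1{2\lambda^2}\sum_{i,k\ge1}F^\circ_{\min(i,k)}G^\circ_{\max(i,k)}z_iz_k^*.$$
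Since $F^\circ/G^\circ$ is increasing, the kernel in this sum equals $G_i^\circ G_k^\circ\min(F_i^\circ/G_i^\circ,F_k^\circ/G_k^\circ)$. This kernel is positive semidefinite, and so $\lambda\le\gamma+1$.

Now put $p_i=|g_i|\zeta_i/G_i^\circ$, $q_k=|v_k|\xi_k/F_k^\circ$ and $h=(p+q)/2$. All of these lie in $(0,2]$, and $q_0=1$. We have
$$|g_i|^2=\lambda p_iG_i^\circ/F_i^\circ,\qquad|v_k|^2=\lambda q_kF_k^\circ/G_k^\circ,$$
$$\frac{F_{l-1}}{F_l}=\frac{2-q_l}{2+q_l}\le e^{-q_l},\qquad\frac{G_l}{G_{l-1}}=\frac{2-p_l}{2+p_l}\le e^{-p_l}.$$
For $k<i$ we also have $F_k^\circ/F_i^\circ\le F_k/F_{i-1}$ and $G_i^\circ/G_k^\circ\le G_{i-1}/G_k$. Therefore
$$|M_{ik}|\le(\gamma+1)\sqrt{p_iq_k}\,e^{-h_{(k,i)}}\qquad(0\le k\le i).\tag{19}$$

For $\omega\ge1$ we instead set $p_i=q_i=h_i=\frac12$ for $i\ge1$, keeping $q_0=1$. Then (19) holds by (2)–(4). Applying (6), for $t>0$ and $1\le k\le i$,
$$|S_{ik}(t)|\le(\gamma+1)\sqrt{\hat p_i\hat q_k}\,e^{-\bar h_{(k,i)}},\qquad|g_i(t)|\lesssim\gamma^2\sqrt Ne^{-\bar h_{(0,i)}}.\tag{20}$$

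*Step 2: One scale.* Let $\epsilon\in(0,1]$ and $\alpha\in[\frac12,1)$ be parameters. For $0<t\le1$ put $\kappa=\kappa(t)=t^\alpha/\gamma$ and $n=n(t)=3\ln(\gamma N)/\kappa$. Suppose that
$$\bar h_J(t)\ge\kappa|J|-\epsilon\qquad\text{for all intervals }J\subset(n,N].\tag{21}$$
Put $\Gamma=2(\gamma+1)(1+2/\gamma)e^\epsilon$. We claim that, for an absolute constant $K_2$,
$$\Gamma\hat h_J(t)\ge\kappa|J|-K_2\ln\gamma\qquad\text{for all intervals }J\subset(2n,N].\tag{22}$$

Remove $\Delta=\lceil\kappa^{-1}\ln\gamma\rceil$ agents from each end of $J$. If none remain, (22) is trivial. Otherwise, sum the identity $1=g_i+\sum_kS_{ik}$ over the remaining $i$. There are three kinds of term.

First, by (20) and (21), the terms $g_i$ total $\lesssim\gamma^2N^{3/2}e^{-\kappa n}\le1$.

Second, the terms with $k\in J$ total at most
$$(\gamma+1)e^\epsilon\sum_{\substack{k\le i\\ i,k\in J}}(\hat p_i+\hat q_k)e^{-\kappa\max(i-k-1,0)}\le(\gamma+1)e^\epsilon\Big(2+\frac1\kappa\Big)2\hat h_J\le\frac{\Gamma\hat h_J}\kappa.$$

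Third, consider the terms with $k\notin J$. For any agent $l>2n$, (21) gives $\sum_ke^{-\bar h_{\langle k,l\rangle}}\lesssim\kappa^{-1}+ne^{-\kappa n}\lesssim\kappa^{-1}$. By the Cauchy–Schwarz inequality,
$$\sum_k\bar h_k^{1/2}e^{-\bar h_{\langle k,l\rangle}}\lesssim\kappa^{-1/2}.$$
Between $i$ and $k$ lies one of the two removed blocks, over which $\bar h$ sums to at least $\ln\gamma-1$. Apply the last display at both ends of that block, using $\hat p_l,\hat q_l\le2\bar h_l\le4$. It follows that these terms total $\lesssim(\gamma+1)\gamma^{-1}\kappa^{-1}$.

Thus $|J|-2\Delta\le(\Gamma\hat h_J+O(1))/\kappa$, which is (22).

*Step 3: Passing between scales.* The following argument is a form of the Fejér–Riesz inequality [13]. Let $0<\tau\le1$. The function $\omega h_i/(\omega^2+\tau^2)$ has geometric mean $t\hat h_i(t)/(t+\tau)^2$ at $t$. Bound this by the arithmetic mean, divide by $t$, and integrate over $0<t<1$. This gives
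$$\frac{2\tau}\pi\int_0^1\frac{\hat h_i(t)\,dt}{(t+\tau)^2}\le\int h_i(\omega)\,\frac2\pi\arctan\frac1\omega\,d\mu_\tau\le\bar h_i(\tau)-\frac\tau8.\tag{23}$$
The last step uses $h_i=\frac12$ on $[1,\infty)$ and $\mu_\tau[1,\infty)\ge\tau/2$.

*Step 4: Iteration.* Choose $\epsilon=K_2\gamma^{-1}\ln\gamma$, and define $\alpha$ by
$$\frac1{1-\alpha}=2+\frac{\pi\Gamma}2=\pi\gamma+O(\ln\gamma).$$
By (23), statement (21) holds for $t\in[\frac14,1]$.

Now let $\tau<\frac14$, and assume (21) for all $t\in[4\tau,1]$. For these $t$ we have $2n(t)\le n(\tau)$, so (22) applies to every interval $J\subset(n(\tau),N]$. From $(t+\tau)^{-2}\ge t^{-2}-2\tau t^{-3}$ and $4^{\alpha-1}\ge1-(1-\alpha)\ln4$, we get
$$\int_{4\tau}^1\frac{t^\alpha\,dt}{(t+\tau)^2}\ge\Big(\frac1{1-\alpha}-2\Big)\tau^{\alpha-1}-\frac1{1-\alpha}\ge\frac{\pi\Gamma}2(\tau^{\alpha-1}-2).$$
Substituting (22) into (23) now gives
$$\bar h_J(\tau)\ge\Big(\frac\tau8+\frac{\tau^\alpha-2\tau}\gamma\Big)|J|-\frac{K_2\ln\gamma}\Gamma\ge\kappa(\tau)|J|-\epsilon.$$
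By induction over the ranges $[4^{-l},1]$, (21) holds for all $t\in(0,1]$.

At $t=\sigma$, (8), (20) and (21) give $\kappa(\sigma)N\lesssim\ln(\gamma N)$. The theorem follows from the definition of $\sigma$ in (7). ∎

### C. An Integral Relation for Growing Strings

Let $S^{(n)}$ and $g^{(n)}$ describe the string formed by the first $n$ agents, with $b_n$ set to zero. Define
$$\rho_n(\omega)=|g_n^{(n)}(j\omega)|+\sum_{k\le n}|S_{nk}^{(n)}(j\omega)|.$$
This is the largest amplitude of the last agent when $d_0,\dots,d_n$ are sinusoids of frequency $\omega$ and amplitude at most one. The *tail bandwidth* $\omega_T$ is defined like $\omega_B$, with $\sum_k|S^{(N)}_{Nk}|$ in place of $\|S\|$.

**Theorem 3.** *Let $\gamma>1$ and $\alpha=\frac2\pi\arccos\frac1\gamma$. Suppose that, for every $n\le N$, the string of the first $n$ agents is admissible and $\sup_\omega\rho_n(\omega)\le\gamma$. Then*
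$$N\omega_T^{\,\alpha}\le K_\gamma,$$
*where $K_\gamma$ depends only on $\gamma$.*

*Example 3.* If disturbances may be amplified by a factor of $2$, the tail bandwidth is $O(N^{-3/2})$. For a factor of $\sqrt2$ it is $O(N^{-2})$, which is the time scale of diffusion. Theorem 4 shows that both orders are attained.

*Proof.* We first compare the two Poisson means of the total attenuation, and then integrate the comparison over all scales. Assume $\omega_T>0$.

*Step 1: Comparing the means.* Write $S_n=S^{(n)}_{nn}$. In the homogeneous symmetric case, these are the functions studied in [1], [11]. Let $z_n$ be the output of the last agent in the string of length $n$, with $z_0=d_0$.

Attaching agent $n$ adds $b_{n-1}(y_n-y_{n-1})$ to $d_{n-1}$. Therefore $y_{n-1}=z_{n-1}+\beta_n(y_n-y_{n-1})$, where $\beta_n=S_{n-1}b_{n-1}$ and $\beta_1=0$. Substituting into (1) gives
$$z_n=T_nz_{n-1}+S_nd_n,\qquad T_n=1-S_n=\frac{a_n}{1+\beta_n+a_n}.\tag{24}$$
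Hence $\rho_n=|T_n|\rho_{n-1}+|S_n|\ge1$, with $\rho_0=1$.

Put $q_0=1$, $q_n=|S_n|/\rho_n\in[0,1]$ and $Q=q_1+\dots+q_N$. For $\omega\ge1$, (3) and (4) give $|T_n|\le\frac15$. It follows that $\rho_n\le\frac32$ and $Q\ge N/2$ at these frequencies.

We have $|T_n|=(1-q_n)\rho_n/\rho_{n-1}$. So, for $0\le k\le n$, the transfer function from $d_k$ to $z_n$ has modulus
$$\rho_nq_k\prod_{k<l\le n}(1-q_l)$$
on the imaginary axis. By (2), these $n+1$ stable functions sum to one. Thus (6) gives, for every $t>0$,
$$\frac1\gamma\le m_n:=\sum_{k=0}^n\hat q_k\prod_{k<l\le n}(1-\bar q_l).$$
Now $m_0=1$, and
$$\hat q_n=m_n-m_{n-1}+\bar q_nm_{n-1}\ge m_n-m_{n-1}+\bar q_n/\gamma.$$
Summing over $n$ and using superadditivity,
$$\bar Q(t)\le\gamma\hat Q(t)+\gamma.\tag{25}$$
This is a Poisson version of the $A_\infty$ condition in the form given in [15].

As in (7), $|g_N^{(N)}(\sigma)|\ge\frac14$ at $\sigma=\omega_T/(2\ln2\gamma)\le1$. Also $|g_N^{(N)}(j\omega)|\ge\frac12$ for $\omega\le\sigma$. Since $|g_N^{(N)}(j\omega)|\le\gamma e^{-Q(\omega)}$, we conclude that
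$$\bar Q(\sigma)\le\ln4\gamma,\qquad Q(\omega)\le\ln2\gamma\quad(\omega\le\sigma).\tag{26}$$

*Step 2: Integrating over scales.* Let
$$\psi(t,\omega)=\frac2\pi\,\frac{\gamma\omega^{-\alpha}-t^{-\alpha}}{t^2+\omega^2}.$$
The function $Q(\omega)(t/\omega)^\alpha$ has geometric mean $\hat Q(t)$ at $t$. Hence, by (25),
$$\int_0^\infty\psi(t,\omega)Q(\omega)\,d\omega\ge t^{-1-\alpha}\big(\gamma\hat Q(t)-\bar Q(t)\big)\ge-\gamma t^{-1-\alpha}.\tag{27}$$
On the other hand, the choice of $\alpha$ gives the integral relation
$$\int_0^\infty\psi(t,\omega)\,dt=\omega^{-1-\alpha}\Big(\gamma-\sec\frac{\pi\alpha}2\Big)=0.\tag{28}$$

As $t$ increases, $\psi$ changes sign once, from negative to positive. So $\Psi_\tau(\omega):=\int_\tau^\infty\psi\,dt$ is positive for every $\tau>0$. Integrating (27) over $\sigma\le t\le1$ gives
$$\int_0^\infty\Psi_1Q\,d\omega\le\int_0^\infty\Psi_\sigma Q\,d\omega+\frac\gamma\alpha\sigma^{-\alpha}.$$
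Fubini's theorem applies here because $Q$ is bounded.

The left side is at least $\frac N2\int_1^\infty\Psi_1\,d\omega$. This is $N$ times a positive constant depending only on $\gamma$. For the right side, the definition of $\Psi_\sigma$ and (28) give, respectively,
$$\Psi_\sigma(\omega)\le\frac{\gamma\omega^{-\alpha}}\sigma,\qquad\Psi_\sigma(\omega)=-\int_0^\sigma\psi\,dt\le\frac{\sigma^{1-\alpha}}{(1-\alpha)\omega^2}.$$
Use the first bound on $(0,\sigma)$ and the second on $(\sigma,\infty)$, where $\int_\sigma^\infty Q\omega^{-2}d\omega\le\pi\bar Q(\sigma)/\sigma$. By (26), the right side is at most $\sigma^{-\alpha}$ times a constant depending only on $\gamma$. ∎

### D. Matching Designs with Identical Controllers

The designs below are rational approximations to Bode's ideal loop $s^{-\beta}$ [2], over a frequency range that widens with $N$.

**Theorem 4.** *Let $P\in\mathscr R$ be strictly proper, with at least one pole at the origin and no other poles or zeros in the closed right half plane. Let $\gamma>1$. There is a $c>0$, depending only on $P$ and $\gamma$, such that for every $N$ each of the following is achieved by some proper, stable, minimum phase $C\in\mathscr R$.*

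1. *The symmetric string with $a_i=PC$ is admissible, has $\|S\|_\infty=\|\tilde S\|_\infty\le\gamma$, and satisfies $N\omega_B^{\,\alpha}\ge c$ with $\alpha=1-\frac1\pi\arcsin\frac1\gamma$.*
2. *The string with $a_i=PC$ and $b_i=0$ meets the hypotheses of Theorem 3, and satisfies $N\omega_T^{\,\alpha}\ge c$ with $\alpha=\frac2\pi\arccos\frac1\gamma$.*

*Proof. Step 1: The loop shape.* Let $P$ have $\nu$ poles at the origin and relative degree $\varrho$. Let $A=8\gamma/(\gamma-1)$, $\beta\in(0,2)$ and $\varepsilon\in(0,1)$. We construct $Z\in\mathscr R$ such that, in the closed right half plane,
$$\begin{aligned}|Z|&<\varepsilon&&\text{for }|s|\le\omega_1,\\|\arg Z|&<\beta\pi/2&&\text{for }\omega_1\le|s|\le1,\\|Z|&>A&&\text{for }|s|\ge1.\end{aligned}\tag{29}$$
Here $\omega_1=c_1\varepsilon^{1/\beta}<1$, with $c_1>0$ independent of $\varepsilon$.

Begin with
$$Z=2^{\nu+2}A\Big(\frac{s+\omega_1}{s+1}\Big)^\beta\Big(\frac s{s+\delta\omega_1}\Big)^\nu(1+\delta s)^\varrho,\qquad\delta=\frac\beta{3\max(\nu,\varrho)}.$$
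For $|s|\ge1$ we have $|Z|\ge2^{2-\beta}A$. For $|s|\le\omega_1$ we have $|Z|\le2^{\nu+\varrho+2}A(2\omega_1)^\beta$, which is below $\varepsilon$ if $c_1$ is small.

In the middle range, take $\operatorname{Im}s>0$. Each factor of $Z$ then has nonnegative argument. With $w=\omega_1/s^*$ and $\varphi(x)=\arg(1+x)$,
$$\arg Z=\beta\arg s-[\beta\varphi(w)-\nu\varphi(\delta w)]-[\beta\varphi(s)-\varrho\varphi(\delta s)].$$
In the first quadrant of the unit disc, $\frac\pi8\operatorname{Im}x\le\varphi(x)\le\operatorname{Im}x$. Both brackets are therefore positive. Conjugate symmetry and positivity on the real axis complete the proof of (29) for this irrational $Z$.

The fractional factor is analytic and nonzero near the closed unit disc in the variable $(1-s)/(1+s)$. Replacing it by a Taylor polynomial of high degree in that variable makes $Z$ real rational and preserves (29). Then $C=1/(PZ)$ is proper, stable and minimum phase, and (3) holds because $A\ge8$.

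*Step 2: The symmetric string.* Take $\beta=2\alpha$ and $\varepsilon=1/(3N^2)$. Both $S$ and $\tilde S$ are unitarily similar to a diagonal matrix with entries $Z/(Z+\lambda)$, where $\lambda\in[N^{-2},4]$.

In the first region of (29), these entries have modulus at most $\frac12$. In the second, the distance from $Z$ to the negative real axis is at least $|Z|\sin(\pi-\pi\alpha)=|Z|/\gamma$. In the third, $|Z+\lambda|\ge|Z|-4\ge|Z|/\gamma$. Hence $S$ and $\tilde S$ are stable with norm at most $\gamma$, and $\omega_B\ge\omega_1$.

*Step 3: Predecessor following.* Take $\beta=\alpha$ and $\varepsilon=c_2/N$, where $0<c_2<1$. With $T=1/(1+Z)$, which is stable by (29),
$$\rho_n=|T|^n+|1-T|\sum_{i=0}^{n-1}|T|^i.$$
In the second and third regions, $|1+Z|\ge1+|Z|/\gamma$. This is the inequality $|1-T|\le\gamma(1-|T|)$, and it implies $\rho_n\le\gamma$.

In the first region, the two terms of $\rho_n$ are at most $1/(1-c_2)$ and $c_2/(1-c_2)$. For small $c_2$ this gives $\rho_n\le\gamma$ and $\omega_T\ge\omega_1$. ∎

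## IV. Conclusions

In a string with linear time-invariant, relative, nearest-neighbour control, no communication and a common roll-off frequency, the permitted sensitivity governs the exponent with which the bandwidth decays.

When both sensitivity matrices have $\mathscr H_\infty$-norm at most $\gamma\ge2$, that exponent is $1+\Theta(1/\gamma)$. For symmetric strings it is $1+1/(\pi\gamma)+O(\gamma^{-2}\ln\gamma)$. For growing strings under a row-sum bound it is exactly $\pi/(2\arccos(1/\gamma))$. For the plants of Theorem 4, identical controllers match each statement to the accuracy given. The conflict between speed and amplification suggested by [1] therefore persists under every heterogeneous redesign in this class.

Three questions remain open: the exact $\mathscr H_\infty$ exponent at finite $\gamma$, whether Theorem 1 holds without the bound on $\tilde S$, and whether the exponent of Theorem 3 persists when row sums are bounded only for the complete string.

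## References

[1] R. Pates and K. Yamamoto, "Sensitivity function trade-offs for networks with a string topology," arXiv:1809.07230, 2018.

[2] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[3] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[4] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

[5] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880, 2017.

[6] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[7] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Autom. Control*, vol. 54, no. 9, 2009.

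[8] I. Herman, S. Knorn, and A. Ahlén, "Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling," arXiv:1604.00868, 2016.

[9] R. Pates, "Exploiting heterogeneity in the decentralised control of platoons," arXiv:2406.07271, 2024.

[10] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

[11] K. Yamamoto and M. C. Smith, "Bounded disturbance amplification for mass chains with passive interconnection," *IEEE Trans. Autom. Control*, vol. 61, no. 6, 2016.

[12] R. A. Usmani, "Inversion of a tridiagonal Jacobi matrix," *Linear Algebra Appl.*, vol. 212/213, 1994.

[13] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[14] B. Muckenhoupt, "Hardy's inequality with weights," *Studia Math.*, vol. 44, 1972.

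[15] S. V. Hruščev, "A description of weights satisfying the $A_\infty$ condition of Muckenhoupt," *Proc. Amer. Math. Soc.*, vol. 90, 1984.
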